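# Self-Similar Patchwork Distributions: Superconvergence Along Almost Every Ray up to Dimension Nine

Claude

*Autonomous unpublished manuscript*

**Abstract** A patchwork copula divides the $d$-dimensional cube into $n^d$ cells, assigns their masses by linear programming, and fills each cell with a base copula. We determine how closely such copulas can approach the boundary of the set of feasible rank correlation matrices when the base copulas may depend on the target. For fixed $3\le d\le 9$, along almost every ray from the identity matrix, the best relative gap is $n^{-2(d-1)+o(1)}$, whereas chessboard copulas leave a gap asymptotic to $n^{-2}$. The optimal exponent is attained by using the patchwork as its own base copula, which does not enlarge the linear program. For fixed $d\ge10$, the same rate holds on almost every ray that leaves the feasible set at a singular matrix. The rays that leave at a nonsingular matrix then have positive measure, and on each of them the best gap has exact order $n^{-2}$.

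## 1 Introduction

How much does it matter what one puts inside the cells of a patchwork distribution? Ghosh and Henderson (2009) introduced these distributions to model random vectors with given marginals and rank correlations. They extend the chessboard distributions of Mackenzie (1994) and Ghosh and Henderson (2002), in which the components are independent within each cell. The cell masses solve a linear program with $n^d$ variables, so one would like the discretization level $n$ to be small.

For a single base copula fixed in advance, Ghosh and Henderson (2009) proved that the unmatched matrices form a layer whose width is between the orders $n^{-2}$ and $n^{-1}$. Their experiments along random rays in dimensions 3 and 4 pointed to $n^{-2}$. Base copulas move a correlation by only $O(n^{-2})$, so one might expect a better choice to change just the constant. We show that it can change the exponent, and we find the best exponent along almost every ray in every dimension $d\ge3$.

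The answer depends on whether a ray leaves the feasible set at a singular matrix. Devroye and Letac (2015) proved that every correlation matrix is a rank correlation matrix when $d\le9$. This was shown to fail for $d\ge12$ by Wang et al. (2019), for $d\ge11$ by Phillips (2026), and for all $d\ge10$ by Wang and Zhang (2026).

Our main contributions are:

1. the optimal rate $n^{-2(d-1)+o(1)}$ on almost every ray with a singular endpoint, attained by self-similar patchworks;
2. a proof that no choice of base copulas improves on the order $n^{-2}$ on any ray with a nonsingular endpoint; and
3. the leading constant and the exponent of the second term in the chessboard gap on almost every ray for $3\le d\le9$, and a proof that the upper volume bound of Ghosh and Henderson has the correct $n^{-2}$ coefficient precisely in these dimensions.

Self-similar copulas are not new. They appear in Fredricks et al. (2005), and Wang and Zhang (2026, Proposition 5.1) use the digit expansion (2) below to show that sample Spearman matrices are feasible. Our contribution is the rate. The heart of the proof is an approximate lattice version of joint mixability (Wang and Wang 2016). Poisson summation is a standard tool for counting lattice points near a subspace; see, e.g., Koivusalo et al. (2024). The additional difficulty here is that the weights must be nonnegative and have exactly uniform marginals, including at the faces of the cube.

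Section 2 defines the distributions and Section 3 states the results. Section 4 proves the lower bounds. Sections 5 and 6 prove the upper bound, and Section 7 concludes.

## 2 Self-Similar Patchwork Distributions

Throughout, $d\ge3$ is fixed and $n\ge2$. For continuous marginals, rank correlations are the ordinary correlations of the copula, so we work only with copulas. We center them, and call $V$ a *uniform vector* if each $V_i$ is uniform on $[-1/2,1/2]$. We call $X$ a *grid vector* if each $X_i$ is uniform on
$$G_n=\{j-(n+1)/2: j=1,\dots,n\}.$$

Write the correlation matrix of a random vector $V$ as $I+\Sigma^V$. We view the zero-diagonal symmetric matrix $\Sigma^V$ as a point of $\mathbb R^m$, where $m=d(d-1)/2$. Let $\Omega$ be the set of $\Sigma^V$ for uniform vectors, and $R^n$ the set of $\Sigma^X$ for grid vectors. Both are compact and convex. Both contain the $\ell_1$ unit ball, as one sees by making two components equal or opposite and the rest independent.

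A patchwork copula of level $n$ is the law of $U=(X+Z)/n$, where $X$ is a grid vector and $Z$ is a uniform vector conditionally on $X$. The conditional laws of $Z$ are the base copulas. Since $E[Z\mid X]=0$,
$$\Sigma^U=(1-n^{-2})\Sigma^X+n^{-2}\Sigma^Z. \tag{1}$$
A common base copula with matrix $\Sigma^b$ therefore matches the set $\Omega^n(\Sigma^b)=(1-n^{-2})R^n+n^{-2}\Sigma^b$. Chessboards have $\Sigma^b=0$. If the base copulas may depend on both the cell and the target, the matched set is
$$P^n=(1-n^{-2})R^n+n^{-2}\Omega .$$

Now let $X^{(1)},X^{(2)},\dots$ be independent copies of a grid vector $X$, and put
$$U=\sum_{k\ge1}n^{-k}X^{(k)}. \tag{2}$$
The base-$n$ digits of each $U_i+1/2$ are independent and uniform, so $U$ is a uniform vector. Its law is a patchwork copula that is its own base copula, and we call it a *self-similar patchwork*. By (1), $\Sigma^U=\Sigma^X$. Self-similar patchworks thus match exactly $R^n$, and $R^n\subseteq P^n\subseteq\Omega$.

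**Remark 1** To match $\Sigma$ in this way, one solves the chessboard linear program with target $(1-n^{-2})\Sigma$. For variate generation one may stop (2) after $d$ terms and add $n^{-d}$ times a vector of independent uniforms. This gives a copula with a density and multiplies $\Sigma^U$ by $1-n^{-2d}$, which does not affect the rates below.

For $\Sigma\in\partial\Omega$, define the relative gaps along the ray through $\Sigma$ by
$$g_n(\Sigma)=\min\{g\ge0:(1-g)\Sigma\in R^n\},\qquad \gamma_n(\Sigma)=\min\{g\ge0:(1-g)\Sigma\in P^n\}.$$
Thus $g_n$ is the gap for self-similar patchworks, and $\gamma_n\le g_n$ is the smallest gap for any patchwork of level $n$.

**Lemma 1** *If $\Sigma\in\partial\Omega$ and $\Sigma+\Delta\in R^n$, then $g_n(\Sigma)\le\|\Delta\|_1$. Moreover, $g_n(\Sigma)\le Cn^{-2}$, where $C$ depends only on $d$.*

*Proof* If $\delta=\|\Delta\|_1>0$, then $\Sigma/(1+\delta)$ is a convex combination of $\Sigma+\Delta$ and $-\Delta/\delta$, both of which lie in $R^n$. This gives the first claim.

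For the second, take a uniform vector $V$ with $\Sigma^V=\Sigma$. Clip each $nV_i$ to the convex hull of $G_n$, which changes it by $1/(4n)$ in mean absolute value. Then round the components to adjacent grid points, independently and without bias. The result is a grid vector with $|E[X_iX_j]-n^2E[V_iV_j]|\le1/4$ for $i\ne j$. Now apply the first claim. □

## 3 Modeling Power

"Almost every $\Sigma\in\partial\Omega$" refers to the direction $\Sigma/|\Sigma|$ and surface measure on the unit sphere of $\mathbb R^m$.

**Theorem 1** *Fix $d\ge3$ and let $n\to\infty$.*

*(a) For almost every $\Sigma\in\partial\Omega$ such that $I+\Sigma$ is singular,*
$$g_n(\Sigma)=n^{-2(d-1)+o(1)}\quad\text{and}\quad\gamma_n(\Sigma)=n^{-2(d-1)+o(1)} .$$

*(b) For every $\Sigma\in\partial\Omega$ such that $I+\Sigma$ is nonsingular, there is a $c(\Sigma)>0$ such that, for all large $n$,*
$$c(\Sigma)\,n^{-2}\le\gamma_n(\Sigma)\le g_n(\Sigma)\le Cn^{-2}.$$

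By Devroye and Letac (2015) and Wang and Zhang (2026, Theorem 1.1),
$$\Omega=\{\Sigma: I+\Sigma\text{ is positive semidefinite}\}\quad\text{if and only if}\quad d\le9. \tag{3}$$
So in dimensions $3,4,\dots,9$ the exponent on almost every ray is $4,6,\dots,16$. For $d\ge10$, the two convex bodies in (3) have different continuous radial functions. Case (b) then applies to a nonempty open set of rays, on which the exponent is 2.

The theorem also sharpens what is known for a fixed base copula. Let $\mathbb L$ denote Lebesgue measure on $\mathbb R^m$.

**Corollary 1** *(a) If $3\le d\le9$, the relative gap for chessboard copulas is $n^{-2}+n^{-2(d-1)+o(1)}$ along almost every ray.*

*(b) For $d\ge3$ and any common base copula, put*
$$v_n=n^2\big(1-\mathbb L(\Omega^n(\Sigma^b))/\mathbb L(\Omega)\big).$$
*Then $v_n\to m$ if $d\le9$, and $\liminf v_n>m$ if $d\ge10$.*

Part (a) describes the quantity plotted in Figures 3 and 4 of Ghosh and Henderson (2009). Part (b) should be compared with their upper bound $(1+n^{-2})^{-m}$ on the volume ratio.

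*Proof* Since $\Omega^n(0)=(1-n^{-2})R^n$, the chessboard gap is $n^{-2}+(1-n^{-2})g_n$, which gives (a). In polar coordinates the volume ratio is $(1-n^{-2})^m\int(1-g_n)^m\,d\sigma$, where $\sigma$ is a probability measure on rays that is equivalent to surface measure. By Lemma 1,
$$v_n=m+m\int n^2g_n\,d\sigma+o(1).$$
Use bounded convergence if $d\le9$, and Fatou's lemma if $d\ge10$. □

**Remark 2** Exceptional rays exist in Theorem 1(a). Let $d=3$ and let all three correlations equal $-1/2$. If $n$ is even, then $|X_1+X_2+X_3|\ge1/2$ for every grid vector, and (4) below gives $\gamma_n\ge n^{-2}$.

To prove Theorem 1(a), we describe singular matrices by their kernels. For $a\in\mathbb R^d$, let $\mathcal F_a=\{\Sigma\in\mathbb R^m:(I+\Sigma)a=0\}$.

**Lemma 2** *Let $\mathcal A$ have full measure in $\{a\in\mathbb R^d:a_1=1\}$. For almost every $\Sigma\in\partial\Omega$ with $I+\Sigma$ singular, there is an $a\in\mathcal A$ such that $\Sigma$ is an interior point of $\Omega\cap\mathcal F_a$ relative to $\mathcal F_a$.*

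*Proof* Consider the resultant of the characteristic polynomials of $\Sigma$ and of its submatrix with row and column $i$ deleted. It is a homogeneous polynomial in $\Sigma$, and it is nonzero at the adjacency matrix of a path ending at $i$. So, for almost every direction, no eigenvector of $\Sigma$ has a zero component.

If $a$ has no zero component, the map $\Sigma\mapsto\Sigma a$ is onto $\mathbb R^d$. Indeed, a vector $v$ orthogonal to its range satisfies $v_i/a_i=-v_j/a_j$ for all $i\ne j$, and so $v=0$ because $d\ge3$. The pairs $(a,\Sigma)$ with such an $a$, $a_1=1$ and $\Sigma\in\mathcal F_a$ thus form a smooth manifold of dimension $(d-1)+(m-d)=m-1$.

The boundary of a convex set is null. By Fubini's theorem, the pairs with $a\notin\mathcal A$, or with $\Sigma$ on the boundary of $\Omega\cap\mathcal F_a$ in $\mathcal F_a$, form a null set. Its image under the smooth map $(a,\Sigma)\mapsto\Sigma/|\Sigma|$ is also null. □

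## 4 Modeling Effort: Lower Bounds

*Proof of the lower bound in Theorem 1(a)* Let $(I+\Sigma)a=0$, and let $U=(X+Z)/n$ be a patchwork with $\Sigma^U=(1-\gamma_n)\Sigma$. Then
$$\gamma_n|a|^2/12=E(a\cdot U)^2\ge n^{-2}E(a\cdot X)^2. \tag{4}$$

Fix $\epsilon>0$. For $N$ a power of two, put $\delta=N^{-(d-2)-\epsilon}$. If $a$ is uniform on a box in $\mathbb R^d$ and $k\in\mathbb Z^d\setminus\{0\}$, then $P(|a\cdot k|\le2\delta)=O(\delta/|k|_\infty)$. The expected number of such $k$ with $|k|_\infty\le N$ and $|a\cdot k|\le 2\delta$ is therefore $O(N^{1-\epsilon})$. By Markov's inequality and the Borel–Cantelli lemma, for almost every $a$ this number is less than $N/8-1$ for all large $N$.

Now take $N/2<n\le N$. The vector $2X$ is integral, and each of its values has probability at most $1/n$. Hence $P(|a\cdot X|\le\delta)\le1/4$. For almost every direction of $a$, (4) now gives $\gamma_n\ge c\,n^{-2(d-1)-2\epsilon}$ for all large $n$. Let $\epsilon\to0$ along a sequence and apply Lemma 2. □

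The next proof expands dual potentials to second order, a device familiar from multi-marginal optimal transport; see Pass (2012).

*Proof of Theorem 1(b)* By Lemma 1, only the lower bound remains. Choose a nonzero symmetric matrix $A$ with zero diagonal such that $\Sigma$ maximizes $\operatorname{tr}(A\,\cdot)$ over $\Omega$.

We use the following duality theorem (Kellerer 1984). For a continuous function $Q$ on the cube, the maximum of $EQ(V)$ over uniform vectors equals the minimum of $\sum_i\int\phi_i$ over bounded Borel functions satisfying $\sum_i\phi_i(s_i)\ge Q(s)$, and the minimum is attained.

Take $Q(s)=s^TAs$ and optimal $\phi_i$. Replace each $\phi_i$ in turn by the supremum, over the other variables, of $Q(s)-\sum_{j\ne i}\phi_j(s_j)$. Since $Q$ is affine in each variable, the new optimal functions are convex. Put
$$F(s)=\sum_i\phi_i(s_i)-s^TAs\ge0 .$$
For every uniform vector $U$ we have $EF(U)=\operatorname{tr}(A(\Sigma-\Sigma^U))/12$.

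Suppose that $n^2\gamma_n\to0$ along a subsequence, and let $X$ be the grid vector of a patchwork that matches $(1-\gamma_n)\Sigma$. Let $V,V'$ be uniform vectors with matrix $\Sigma$, with $X,V,V'$ independent. Set $U=(X+V)/n$ and $U'=(X+V')/n$. By (1), replacing the base copulas by the law of $V$ cannot decrease $\operatorname{tr}(A\Sigma^U)$, and likewise for $V'$. Hence $n^2F(U)$ and $n^2F(U')$ tend to zero in probability.

A convex function of one variable has a second-order Taylor expansion almost everywhere, and each $U_i$ is uniform. Therefore, uniformly over $|v|_\infty\le1$,
$$n^2F(U+v/n)=n^2F(U)+p_n\cdot v+v^TM_nv+o_P(1), \tag{5}$$
where
$$p_n=n\nabla F(U),\qquad M_n=\tfrac12\operatorname{diag}(\phi_i''(U_i))-A .$$
Here all the points $U+v/n$ lie in the cube with probability tending to one. The matrices $M_n$ are tight. Since $F\ge0$, (5) shows that the vectors $p_n$ are tight too.

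Pass to a subsequence along which $(p_n,M_n,V,V')$ converges in law to $(p,M,V,V')$. In the limit, $V'$ is still independent of $(p,M,V)$, and $p\cdot v+v^TMv\ge0$ for all $|v|_\infty\le1$. So $p=0$ and $M$ is positive semidefinite. Taking $v=V'-V$ in (5) gives $(V'-V)^TM(V'-V)=0$ almost surely. Averaging over $V'$ yields
$$\operatorname{tr}\big(M(I+\Sigma)\big)/12+V^TMV=0 .$$
Since $I+\Sigma$ is positive definite, $M=0$. But the off-diagonal part of $M$ is $-A\ne0$, a contradiction. □

## 5 Moving Mass from a Hyperplane to the Grid

For the upper bound we need grid vectors that lie very close to the hyperplane $H=\{s:a\cdot s=0\}$. We start from a smooth measure on $H$ and weight each grid point by a narrow kernel evaluated at its offset from $H$. The jump of the uniform density at a face of the cube then creates errors in the other marginals, at a sparse set of frequencies. We cancel those errors by tilting the kernels in $o(n)$ rows near the face.

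Let $a_1=1$, and let all components of $a$ be nonzero. Write $e(t)=e^{2\pi\mathrm it}$ and $\hat J(\xi)=\int J(t)e(-\xi t)\,dt$, and let $\|t\|$ be the distance from $t$ to $\mathbb Z$. Fix $0<\epsilon<1/10$. With $\bar n$ the largest power of two not exceeding $n$, set
$$b=\bar n^{-1+\epsilon},\quad T=\lfloor\bar n^{1-2\epsilon}\rfloor,\quad L=\lfloor\bar n^{1-3\epsilon}\rfloor,\quad \Lambda=L^{d-2-3\epsilon},\quad \eta_n=(n\Lambda)^{-2}.$$
Constants may depend on $d$, $a$ and $\epsilon$, and $n$ is always large. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$.

For $\varphi\in C_c^\infty(\mathbb R^p)$ and $x$ running over a translate of $\mathbb Z^p$, Poisson summation shows that
$$n^{-p}\sum_x\varphi(x/n)e(\alpha\cdot x)-\int\varphi(s)e(n\alpha\cdot s)\,ds\quad\text{is negligible}, \tag{6}$$
uniformly over all $\alpha$ that are not within sup-distance $b$ of a nonzero integer vector. Accordingly, for $j\ge2$, call $\xi\in[-\Lambda,\Lambda]$ *$j$-resonant* if $(\xi a_i)_{i\ne1,j}$ is within sup-distance $b$ of a nonzero integer vector. Call $\xi$ *resonant* if it is $j$-resonant for some $j$.

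By the Borel–Cantelli lemma, for almost every $a$ there is a $c>0$ such that
$$\max_{i\in S}\|ka_i/a_l\|\ge c|k|^{-1/(|S|-\epsilon)} \tag{7}$$
for all integers $k\neq0$, all indices $l$, and all nonempty sets $S$ of indices other than $l$. We assume (7) from now on. Suppose that $\|\xi a_i\|=O(1/L)$ for $p\ge1$ different indices $i$. Applying (7) to the integer nearest $\xi a_l$, for one of those indices $l$, gives
$$|\xi|=O(1/L)\quad\text{or}\quad|\xi|\ge c'\max(1,L^{p-1-\epsilon}). \tag{8}$$
When $p=d-1$ and $|\xi|\le2\Lambda$, only the first alternative is possible.

Put $Y=\max(1,L^{d-3-\epsilon})$. Cover $\mathbb R/\mathbb Z$ by the *windows*
$$\mathcal W_\nu=\{\theta:\|\theta-\nu/L\|\le1/L\},\qquad -L/2<\nu\le L/2 .$$
We record two consequences of (8).

- A resonant $\xi$ satisfies $|\xi|\ge c'Y$ and $\|\xi\|\ge4/L$. For the first bound take $p=d-2$. If the second failed, we could include the index 1 and take $p=d-1$.
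- Any two $j$-resonant frequencies in the same window differ by $O(b)$. Indeed, (8) with $p=d-1$ shows that they differ by $O(1/L)$, so they correspond to the same integer vector.

Call $\nu$ *active* if $\mathcal W_\nu$ contains a resonant frequency. On an active window, $\|\theta\|\ge2/L$ and $\|\theta\|$ is comparable to $|\nu|/L$. For each $j$ such that $\mathcal W_\nu$ contains a $j$-resonant frequency, choose one and call it $\zeta_{\nu j}$. Let $\lambda_\nu$ be the smallest of the numbers $|\zeta_{\nu j}|$. Let $\Lambda_\nu$ be half the second smallest, counting repetitions, or $\Lambda$ if only one $j$ occurs. Then $\lambda_\nu/2\le\Lambda_\nu\le\Lambda$. Sums over $\nu$ run over active indices.

**Lemma 3** *For almost every $a$,*
$$D:=\sum_\nu\frac1{|\nu|\lambda_\nu\Lambda_\nu}=o(\Lambda^{-2}).$$

*Proof* By taking countable unions, we may let $a_2,\dots,a_d$ be independent and uniform on compact intervals that avoid zero, and restrict to the event that (7) holds with a fixed $c$.

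Fix $\nu$ and distinct $j,l\ge2$. Condition on the $a_i$ with $i\ne j,l$, and retain only those conditions in (7) that involve these components. Let $\mathcal N$ be the set of $\xi\in\nu/L+\mathbb Z$ such that
$$c'Y/2\le|\xi|\le\Lambda+1,\qquad \|\xi a_i\|\le C/L\quad(i\ne1,j,l).$$
The difference of two points of $\mathcal N$ is an integer, so (8) applies to it with the $d-2$ indices other than $j,l$. The points of $\mathcal N$ are thus separated by a constant multiple of $Y$, and $\sum_{\mathcal N}1/|\xi|=O(Y^{-1}\log n)$. Define
$$\sigma_l=\sum_{\xi\in\mathcal N}|\xi|^{-1}\,\mathbf 1\{\|\xi a_l\|\le C/L\},$$
and define $\sigma_j$ likewise. These variables are conditionally independent, with conditional means
$$O\big((LY)^{-1}\log n\big)=O\big(\Lambda^{-1}L^{-2\epsilon}\log n\big).$$

If $\zeta_{\nu j}$ exists and $C$ is large enough, then $\zeta_{\nu j}$ lies within $1/L$ of a point counted in $\sigma_l$. So $1/|\zeta_{\nu j}|\le2\sigma_l$, and similarly $1/|\zeta_{\nu l}|\le2\sigma_j$. Also, omitting terms that do not exist,
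$$\frac1{\lambda_\nu\Lambda_\nu}\le\sum_j\frac1{\Lambda|\zeta_{\nu j}|}+\sum_{j\ne l}\frac2{|\zeta_{\nu j}\zeta_{\nu l}|}.$$
Since $\sum_{0<|\nu|\le L/2}1/|\nu|=O(\log n)$, the quantity $\Lambda^2D$ is bounded by a random variable with mean $O(L^{-2\epsilon}\log^3n)$. It depends on $n$ only through $\bar n$, and these means are summable over powers of two. Hence $\Lambda^2D\to0$ almost surely. □

Fix an even probability density $K$ with finite variance such that $\hat K$ vanishes outside $(-1,1)$ and $|K'|\le CK$. For example, with $S(t)=\sin(\pi t/4)/t$, take $K$ proportional to $S(t-1)^4+S(t)^4+S(t+1)^4$, which is comparable to $(1+|t|)^{-4}$. Put $K_\Lambda(t)=\Lambda K(\Lambda t)$. The next lemma supplies the kernel for the $k$th row from a face.

**Lemma 4** *For almost every $a$, there are probability densities $J_k$, $k\ge0$, with means $\mu_k$, that have the following properties.*

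*(a) Each $\hat J_k$ is supported in $[-\Lambda,\Lambda]$, and $\int t^2J_k(t)\,dt=O(\Lambda^{-2})$ uniformly in $k$. For $k\ge CT$, $J_k=K_\Lambda$.*

*(b) The sum $\sum_k\mu_k\varphi(k/n)$ is negligible, uniformly over $\varphi$ in any bounded subset of $C_c^\infty(\mathbb R)$.*

*(c) Uniformly over resonant $\xi$,*
$$\frac{\hat K_\Lambda(\xi)}{1-e(-\xi)}+\sum_{k\ge0}e(-k\xi)\big(\hat J_k(\xi)-\hat K_\Lambda(\xi)\big)=O(n^{-3d}).$$

*Proof* Take a smooth partition of unity $(\omega_\nu)$ subordinate to the windows, with $r$th derivatives $O(L^r)$. For active $\nu$ and $\theta\in\mathcal W_\nu$, let $\ell_\nu(\theta)$ be the real number congruent to $\theta$ modulo 1 that lies within $2/L$ of the $\zeta_{\nu j}$ defining $\lambda_\nu$. With $N=\lceil5d/\epsilon\rceil$, set
$$P_\nu(\theta)=1-\prod_j\big(1-e(-T(\theta-\zeta_{\nu j}))\big)^N .$$
At a resonant frequency in $\mathcal W_\nu$, we have $P_\nu=1+O((Tb)^N)=1+O(n^{-5d})$. Also, $P_\nu$ is a combination, with bounded coefficients, of the functions $e(-pT\theta)$ with $1\le p\le dN$. The absence of the term $p=0$ will keep our corrections inside the cube.

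Define two sequences by
$$\sum_kc_\nu(k)e(-k\theta)=\frac{\omega_\nu(\theta)P_\nu(\theta)}{1-e(-\theta)},\qquad \sum_k\tilde c_\nu(k)e(-k\theta)=\frac{\omega_\nu(\theta)P_\nu(\theta)}{2\pi\mathrm i\,\ell_\nu(\theta)(1-e(-\theta))}.$$
Then $c_\nu(k)=O(1/|\nu|)$ and $\tilde c_\nu(k)=O(1/(|\nu|\lambda_\nu))$. Since $T/L$ has order $n^\epsilon$, repeated integration by parts shows that both sequences have negligible $\ell_1$ norm outside $[T/2,(dN+1)T]$. We set them to zero there, which changes their transforms negligibly.

Let $\beta\ge0$ be smooth, compactly supported in $(0,\infty)$, and equal to 1 on $[1/2,dN+1]$. For a large constant $C_0$, put
$$\begin{aligned}J_k=K_\Lambda&+\operatorname{Re}\sum_\nu\Big[c_\nu(k)(K_{\Lambda_\nu}-K_\Lambda)-\tilde c_\nu(k)K'_{\Lambda_\nu}\Big]\\&+C_0\,\beta(k/T)\sum_\nu\frac{\Lambda_\nu}{|\nu|\lambda_\nu}(K_{\Lambda_\nu}-K_\Lambda).\end{aligned}\tag{9}$$

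This function integrates to 1. We have $|K'_{\Lambda_\nu}|\le C\Lambda_\nu K_{\Lambda_\nu}$ and $\Lambda_\nu\ge\lambda_\nu/2$. So the positive terms on the second line dominate the terms in $K_{\Lambda_\nu}$ and $K'_{\Lambda_\nu}$ on the first. The remaining terms are multiples of $K_\Lambda$, with total coefficient $1+O(\Lambda^2D)$, which is positive by Lemma 3. Thus $J_k\ge0$. Its second moment is $O(\Lambda^{-2}+D)$, and (a) follows.

Next, $\mu_k=\operatorname{Re}\sum_\nu\tilde c_\nu(k)$. Active windows avoid $[-1/L,1/L]$, so $\sum_k\mu_ke(k\theta)$ is negligible on that interval. Write $\varphi$ as a Fourier integral. The integral of $|\hat\varphi|$ outside $[-n/L,n/L]$ is negligible and $\sum_k|\mu_k|=O(n)$, which gives (b).

Finally, let $\xi$ be resonant. The second line of (9) contributes negligibly to (c), because $\|\xi\|\ge4/L$. Up to a negligible error, the complex sum on the first line contributes
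$$\sum_\nu\frac{\omega_\nu(\xi)P_\nu(\xi)}{1-e(-\xi)}\Big[\hat K(\xi/\Lambda_\nu)\Big(1-\frac{\xi}{\ell_\nu(\xi)}\Big)-\hat K_\Lambda(\xi)\Big].$$
If $\omega_\nu(\xi)\ne0$, then $\nu$ is active and $\xi$ is within $O(b)$ of some $\zeta_{\nu j}$. If this is the one defining $\lambda_\nu$, then $\ell_\nu(\xi)=\xi$. Otherwise $|\xi|\ge\Lambda_\nu$. In both cases the first term in the bracket vanishes, so the sum equals
$$-\frac{\hat K_\Lambda(\xi)}{1-e(-\xi)}+O(Ln^{-5d}).$$
Taking real parts in (9) averages this expression with the complex conjugate of its value at $-\xi$. Since $-\xi$ is also resonant, the estimate is unchanged, and (c) follows. □

A *smooth measure* $f$ is a signed measure on $H$ with a $C_c^\infty$ density. We write $f_j$ and $f_{ij}$ for the densities of its images under $s_j$ and $(s_i,s_j)$. These are smooth, because any two coordinates are linearly independent on $H$.

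**Lemma 5** *For almost every $a$ the following holds. Let $f\ge0$ be a smooth measure supported in $\{s_1<1/2,\ |s_j|<1/2\text{ for }j\ge2\}$, with $f_1$ constant on a neighborhood of $-1/2$. There is a measure $q\ge0$ on $G_n^d$ such that, uniformly over $z\in G_n$,*
$$n\,q\{x_1=z\}=f_1(z/n)+O(\eta_n), \tag{10}$$
$$n\,q\{x_j=z\}=\frac1n\sum_{x_1\in G_n}f_{1j}(x_1/n,z/n)+O(\eta_n)\quad(j\ge2), \tag{11}$$
$$\frac1{n^2}\sum_xq(x)(a\cdot x)\,x=O(\eta_n),\qquad \frac1{n^2}\sum_xq(x)\,xx^T=\int_{s_1\ge-1/2}ss^T\,df+o(1). \tag{12}$$
*The estimates are uniform over families of $f$ that are bounded in every $C^r$ norm, are supported in a common compact subset of this region, and share the neighborhood of $-1/2$.*

*Proof* Parametrize $H$ by $s'=(s_2,\dots,s_d)$, so that $s_1=y(s'):=-\sum_{j\ge2}a_js_j$, and regard $f$ as a density in $s'$. Relabel $J_0,J_1,\dots$ and their means by the points of $G_n$ in increasing order. Let $u:\mathbb R\to[0,1]$ be smooth, equal to 1 on a half-line $(-\infty,t_0]$ containing $-1/4$ and the support of $f_1$, and zero near and beyond $1/2$. Define
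$$q(x)=n^{-(d-1)}f(x'/n)\,u(x_1/n)\,J_{x_1}(y(x')-x_1).$$
By the support condition, sums over $x_2,\dots,x_d$ may be extended to translates of $\mathbb Z$.

For $|\xi|\le\Lambda$, (8) shows that $(\xi a_j)_{j\ge2}$ is not within $b$ of a nonzero integer vector. Let $\varphi$ be a smooth measure, and let $J(t)$ be $J_{x_1}(t)$, $tJ_{x_1}(t)$ or $t^2J_{x_1}(t)$. Fourier inversion and (6) give, up to a negligible error,
$$n^{-(d-1)}\sum_{x'}\varphi(x'/n)J(y(x')-x_1)=\frac1n\int\varphi_1\Big(\frac{x_1+t}n\Big)J(t)\,dt. \tag{13}$$

Take $\varphi=f$ and $J=J_z$. By Taylor's theorem the integral is
$$f_1(z/n)+\mu_zf_1'(z/n)/n+O(\eta_n).$$
The mean $\mu_z$ vanishes except in the first $O(T)=o(n)$ rows, where $f_1'(z/n)=0$. This proves (10).

Since $a\cdot x=x_1-y(x')$, the choice $J=t^2J_{x_1}$ gives $\sum_xq(x)(a\cdot x)^2=O(\Lambda^{-2})$. For $j\ge2$, the choice $\varphi=s_jf$ and $J=tJ_{x_1}$ gives
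$$\sum_xq(x)(a\cdot x)x_j=-\sum_{x_1}\mu_{x_1}\varphi_1(x_1/n)+O(\Lambda^{-2})=O(\Lambda^{-2}),$$
by Lemma 4(b). The case $j=1$ follows by writing $x_1=a\cdot x+y(x')$. This is the first part of (12). For the second part, the entries with $j,l\ge2$ follow from (13) with $\varphi=s_js_lf$, and the remaining entries follow from the first part.

It remains to prove (11). Put $\psi(y)=\sum_{x_1\in G_n}u(x_1/n)J_{x_1}(y-x_1)$. Then $\hat\psi$ is supported in $[-\Lambda,\Lambda]$ and bounded by $n$. For resonant $\xi$, summation by parts and $\|\xi\|\ge4/L$ show that
$$\sum_{k\ge0}u\Big(\frac{k-(n-1)/2}{n}\Big)e(-k\xi)=\frac1{1-e(-\xi)}$$
up to a negligible error. So $\hat\psi(\xi)=O(n^{-3d})$ by Lemma 4(c).

Fix $x_j=z$, and let $x''$ denote the coordinates other than 1 and $j$. Then
$$n\,q\{x_j=z\}=\int\hat\psi(\xi)\;n^{-(d-2)}\sum_{x''}f(x'/n)\,e(\xi y(x'))\,d\xi .$$
Replace the inner sum by the corresponding integral. Nonresonant frequencies contribute a negligible error by (6), and resonant frequencies contribute $O(\Lambda n^{-3d})=O(\eta_n)$. What remains is
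$$\int f_{1j}(t,z/n)\psi(nt)\,dt=\frac1n\sum_{x_1\in G_n}u(x_1/n)\int f_{1j}\Big(\frac{x_1+t}n,\frac zn\Big)J_{x_1}(t)\,dt .$$
Expand in $t$. The linear terms have a negligible sum by Lemma 4(b), and the remainder is $O(\eta_n)$. □

By symmetry, for almost every $a$, Lemma 5 holds with any coordinate in the role of the first.

## 6 Modeling Effort: The Upper Bound

Lemma 5 handles one face of the cube at a time. We will shrink a given copula away from all faces and refill the layer along each face separately. Refilling disturbs the other marginals, and the next lemma provides the means to repair them.

We may assume that $\sum_i\pm a_i\ne0$ for every choice of signs, and that $\Omega\cap\mathcal F_a$ is nonempty. Then some uniform vector satisfies $a\cdot V=0$, and the triangle inequality in $L^2$ gives
$$|a_i|<\sum_{j\ne i}|a_j|\quad\text{for all }i. \tag{14}$$

**Lemma 6** *There are a uniform vector $V^0$ with values in $H$, and a relatively open set $O\subset H\cap(-1/2,1/2)^d$, with the following properties.*

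*(a) On each compact subset of $O$, the law of $V^0$ dominates a positive multiple of Lebesgue measure on $H$.*

*(b) Let $\mathcal I\subset(-1/2,1/2)$ be a compact interval. There is a compact set $\mathcal K\subset O$ such that any even smooth functions $r_1,\dots,r_d$, supported in $\mathcal I$ and with equal integrals, are the marginals of a smooth measure $h$ supported in $\mathcal K$. The map $r\mapsto h$ can be chosen linear and continuous for the $C^\infty$ topologies.*

*Proof* Like Devroye and Letac (2015), we use Archimedes' theorem that the height of a uniform point on the sphere $S^2$ is uniform. Consider the closed polygons
$$\mathcal P=\Big\{t\in(S^2)^d:\sum_ia_it_i=0\Big\}.$$
This set is nonempty by (14). None of its polygons is collinear, so it is a compact smooth manifold. Its normalized Riemannian volume is rotation invariant. Under this measure each $t_i$ is uniform on $S^2$, and we let $V_i^0$ be half the height of $t_i$.

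Call a polygon *regular* if no $t_i$ is vertical and the $t_i$ do not all lie in one vertical plane through the origin. At a regular polygon, the map $V^0:\mathcal P\to H$ is a submersion. Indeed, any infinitesimal change of heights within $H$ can be produced by tilting the $t_i$. The horizontal error in the closing condition can then be cancelled by turning the individual $t_i$ about the vertical axis, since these motions span the horizontal plane.

Let $O$ be the image of the regular polygons. It is open, and (a) holds. Each coordinate projection of $O$ is all of $(-1/2,1/2)$. To see this, rotate a polygon until $t_j$ has the desired height and then spin it about $t_j$. All but finitely many angles give a regular polygon.

For (b), fix a closed ball of $H$ inside $O$, and enlarge $\mathcal I$ to contain its coordinate projections. We first match the moments of the $r_j$ of orders $0,\dots,d-2$ by a smooth measure supported in this ball. By finite-dimensional duality, this is possible provided that $\sum_j\int\pi_jr_j=0$ whenever the polynomials $\pi_j$ satisfy $\sum_j\pi_j(s_j)=0$ on $H$.

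Differentiating such an identity along $H$ gives $\pi_j'(s_j)/a_j=\pi_l'(s_l)/a_l$. Since $s_j$ and $s_l$ vary independently on $H$, the $\pi_j$ are affine, and their constant terms sum to zero. The condition therefore holds for even functions with equal integrals. The matching measure can be chosen linearly in the moments.

After subtracting its marginals, we may write $r_j=Q_j^{(d-1)}$, with $Q_j$ smooth and supported in $\mathcal I$. Choose a smooth measure $w\ge0$, supported in $O$, whose marginals are positive on $\mathcal I$. For $l\ne j$, choose $v^{jl}\in H$ with $j$th component 1 and $l$th component 0. The $l$th marginal of a directional derivative $\partial_v\varphi$ is $v_l\varphi_l'$. Hence
$$h=\sum_j\Big(\prod_{l\ne j}\partial_{v^{jl}}\Big)\Big(w\,\frac{Q_j(s_j)}{w_j(s_j)}\Big)$$
has marginals $r_j$. Every step is linear and continuous, and the supports lie in a fixed compact subset of $O$. □

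**Proposition 1** *For almost every $a$, every $\Sigma\in\Omega\cap\mathcal F_a$ and every $\delta>0$, there are grid vectors $X=X_n$ such that, for all large $n$,*
$$|\Sigma^X-\Sigma|\le\delta\quad\text{and}\quad(I+\Sigma^X)a=O(\eta_n).$$

*Proof* A uniform vector with matrix $\Sigma$ takes values in $H$. Mix its law with that of $V^0$, giving the latter a small positive weight, to obtain a uniform vector $V$ with $|\Sigma^V-\Sigma|\le\delta/2$. Let $\rho>0$ be a small number, to be fixed below.

*The interior.* Let $W$ be independent of $V$, with a smooth symmetric density compactly supported in $H\cap(-1/2,1/2)^d$. Let $B$ be $1-\rho$ times the law of $(1-\rho)V+\rho W$. This is a smooth measure supported in the open cube. Its marginal densities are
$$\chi_j(t)=P\big(|t-\rho W_j|\le(1-\rho)/2\big).$$
They are even, equal to 1 for $|t|\le1/2-\rho$, and zero near $\pm1/2$.

*The faces.* By (14), for each $i$ there is a $v^i\in H$ with $v^i_i=1$ and $|v^i_j|<1$ for $j\ne i$. Let $W^i$ have a smooth density on $H\cap\{s_i=0\}$, supported near the origin. If that support is small enough, then for $j\ne i$ and $t$ near $-1/2$ the variables $tv^i_j+W^i_j$ stay in a symmetric compact interval $\mathcal I\subset(-1/2,1/2)$. None of these choices depends on $\rho$. Let $w_{ij}$ be the density of $W^i_j$.

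Choose a smooth $\tau_i:\mathbb R\to[0,1]$ that equals $1-\chi_i$ on $[-1/2,0]$, equals 1 near $-1/2$, and is supported within distance $\rho$ of $-1/2$. Define the smooth measure
$$f^i=\int\tau_i(t)\,\mathrm{Law}(tv^i+W^i)\,dt .$$
Its $i$th marginal is $\tau_i$, and its $(i,j)$ marginal is $\tau_i(t)w_{ij}(s-tv^i_j)$.

Apply Lemma 5 to $f^i$, with $i$ as the distinguished coordinate. Add the reflection of the resulting measure in the origin, and sum over $i$. By (10) and (11), $n$ times the mass that this sum gives to $\{x_j=z\}$ is
$$1-\chi_j(z/n)+r_j(z/n)+O(\eta_n), \tag{15}$$
where
$$r_j(s)=\frac1n\sum_{i\ne j}\sum_{x\in G_n}\tau_i(x/n)\big[w_{ij}(s-xv^i_j/n)+w_{ij}(-s-xv^i_j/n)\big].$$

*The repair.* The $r_j$ are even and supported in $\mathcal I$. For $n\ge1/\rho$, their $C^k$ norms are at most $C_k\rho$, with $C_k$ independent of $\rho$ and $n$. Their integrals are
$$\sum_{i\ne j}\frac1n\sum_{x\in G_n}\big(1-\chi_i(x/n)\big),$$
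which equal $(d-1)\rho$ up to a negligible error, by (6). Subtracting negligible multiples of a fixed even bump function makes the integrals exactly equal.

Lemma 6(b) now gives a smooth measure $h$ with these marginals. It is supported in a fixed compact set $\mathcal K\subset O$, and its density is $O(\rho)$ in every $C^k$ norm, uniformly in $n$. By Lemma 6(a), the density of $B$ on $\mathcal K$ has a positive lower bound that is uniform over small $\rho$. So $B-h\ge0$ once $\rho$ is small enough.

Apply Lemma 5 to $B-h$. Since this measure is supported in the open cube, (6) shows that the Riemann sum in (11) equals the marginal up to a negligible error. So $n$ times the mass given to $\{x_j=z\}$ is $\chi_j(z/n)-r_j(z/n)+O(\eta_n)$. Adding the face measures and using (15), we obtain a nonnegative measure under which every set $\{x_j=z\}$ has mass $(1+O(\eta_n))/n$.

Multiply this measure by $1-C\eta_n$, so that none of these masses exceeds $1/n$. The $d$ marginal deficits have the same total mass, which is $O(\eta_n)$. Adding a product measure with those marginals gives the law of a grid vector $X$. These last two operations change the second moments by $O(n^2\eta_n)$.

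By (12), $E[(a\cdot X)X]=O(n^2\eta_n)$, that is, $(I+\Sigma^X)a=O(\eta_n)$. The face measures and $h$ have total variation $O(\rho)$, so (12) also gives $|\Sigma^X-\Sigma^V|\le C\rho+o(1)$, with $C$ independent of $\rho$. Fix $\rho$ small enough and let $n\to\infty$. □

*Proof of the upper bound in Theorem 1(a)* By Lemma 2, we may assume that $\Sigma$ is interior to $\Omega\cap\mathcal F_a$ relative to $\mathcal F_a$, and that Proposition 1 holds for $a$ along a sequence $\epsilon\to0$.

Choose a simplex in $\Omega\cap\mathcal F_a$, of the same dimension as $\mathcal F_a$, with $\Sigma$ in its relative interior. (For $d=3$, both are the single point $\Sigma$.) Apply Proposition 1 to each vertex. We obtain points of $R^n$ that are within $\delta$ of the vertices and within $O(\eta_n)$ of $\mathcal F_a$.

For small $\delta$, the convex hull of their orthogonal projections onto $\mathcal F_a$ still contains $\Sigma$. So $\Sigma$ is within $O(\eta_n)$ of $R^n$, and Lemma 1 gives
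$$\gamma_n(\Sigma)\le g_n(\Sigma)=O(\eta_n)=O\big(n^{-2-2(1-3\epsilon)(d-2-3\epsilon)}\big).$$
Letting $\epsilon\to0$ completes the proof. □

## 7 Conclusions

For $3\le d\le9$ and almost every ray, the $n^{-2}$ gap of chessboard distributions comes, to leading order, entirely from the independent noise inside the cells. Using the patchwork as its own base copula removes that term. To reach relative distance $\delta$ from the boundary along such a ray, a chessboard needs a linear program with order $\delta^{-d/2}$ variables. A self-similar patchwork needs $\delta^{-d/(2d-2)+o(1)}$, and no choice of base copulas gives a better exponent. From dimension 10 onward there is an open set of rays on which base copulas cannot improve the order.

These results are asymptotic for a fixed ray and dimension. We have not estimated how large $n$ must be before the faster rate appears. It also remains open how quickly the volume of $\Omega\setminus R^n$ tends to zero for $d\le9$. Our results show that it is $o(n^{-2})$, but rays close to the exceptional ones may determine its exact order.
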